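\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\p}{\varphi}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{A Short Proof of the Representation Theorem for Linear GENEOs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Group Equivariant Non-Expansive Operators (GENEOs) are used in Geometric and Topological Deep Learning to build models that respect the symmetries of their data. Conti, Frosini and Quercioli proved that the linear GENEOs between two finite perception pairs, with a transitive action on the output domain, are exactly the operators induced by generalized permutant measures of total variation at most one. Their proof splits an operator into its positive and negative parts and applies a decomposition theorem for stochastic matrices to each part. In this paper we prove the same theorem without either step. We write down the measure from a single row of the operator and verify it by applying the definition of equivariance twice. One chain of inequalities then shows that its total variation equals the operator norm. The proof relies on no external result. It also identifies the vertices of the polytope of linear GENEOs, which we compute for images on a discrete torus.
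\end{abstract}

\medskip
\noindent\textbf{Keywords:} GENEO, permutant measure, transitive action, coset representative

\medskip
\noindent\textbf{MSC 2020:} 20B05, 47B38, 68T07

\section{Introduction}

Group Equivariant Non-Expansive Operators (GENEOs) transform data in a way that respects given symmetries and does not increase distances. They arose in Topological Data Analysis \citep{FrJa16} and were later proposed as components of machine learning models \citep{BeFrGiQu19}. One way to construct them is to compose the input with each map in an invariant family, called a permutant, and to average the results \citep{CaFrQu18}. Allowing real weights leads to permutant measures, and to the question of whether these measures produce every linear GENEO.

\citet{BoBoBrFrQu23} gave a positive answer for operators from a finite transitive perception pair to itself. Their measures live on the permutations of the domain, and are obtained from the Birkhoff--von Neumann theorem. \citet{AhFeFr23} considered different input and output domains $X$ and $Y$, defined generalized permutant measures on the set of all maps from $Y$ to $X$, and showed that those of total variation at most one induce linear GENEOs. The converse, for a transitive action on $Y$, is the main theorem of \citet[Theorem~5.2]{CoFrQu26}. The purpose of this paper is to give a short proof of that theorem.

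\subsection*{Relation to Earlier Proofs and Constructions}

The proof of \citet{CoFrQu26}, the only one known to us, follows the plan of \citet{BoBoBrFrQu23}. It first shows that the rows of the matrix of the operator are rearrangements of one another. The positive and negative parts of the matrix are then rescaled to stochastic matrices, and these are written as convex combinations of $\{0,1\}$-matrices by a theorem taken from \citet{CaMcPl22}. The two families of coefficients are averaged over orbits. Finally, the resulting measures are shown to be mutually singular, and their masses are compared with the operator norm.

We keep two ideas from those papers: averaging over the group, and testing the norm on the signs of a row. The other steps are unnecessary. Choose elements $g_y$ of the group that carry a base point of $Y$ to each $y\in Y$, and read the expression $g_y(x)$ as a function of $y$, with $x$ fixed. This gives one map $h_x\colon Y\to X$ for each $x\in X$. Every linear equivariant operator is a linear combination of the compositions with these same maps, and the coefficients are the entries of its row at the base point. There is thus no decomposition to search for, and no reason to treat the two signs separately.

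The underlying fact, that an equivariant operator is recovered from one row by means of coset representatives, is classical. It is an instance of Frobenius reciprocity, and in machine learning it takes the form of the convolution theorems of \citet{KoTr18} and \citet{CoGeWe19}. What we add is the observation that it already supplies a representing measure of optimal total variation. Its one-line proof is included. The maps $h_x$ need not be bijective when $X=Y$, so our argument does not reprove the theorem of \citet{BoBoBrFrQu23} on measures supported on permutations.

\subsection*{Main Contributions}

\begin{itemize}
\item \textbf{A Direct Proof:} We prove the representation theorems for linear equivariant operators and for linear GENEOs, together with the existence of a representing measure whose total variation is the operator norm \citep[Theorems~4.1 and~5.2, Lemma~5.1]{CoFrQu26}. The hypotheses are unchanged.
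\item \textbf{An Explicit Measure:} The measure is given by a single formula, and is supported on at most $|X|$ orbits, which can be fixed independently of the operator.
\item \textbf{The Vertices of the Polytope:} As a by-product, we see that the linear GENEOs form a cross-polytope, and we list its vertices without redundancy.
\end{itemize}

\subsection*{Outline of the Paper}

Section~\ref{Preliminaries} fixes the notation, and Section~\ref{Building} recalls how a measure induces an operator. Section~\ref{Representation} contains the new argument, and the main result (Theorem~\ref{thm:geneo}) is read off in Section~\ref{Linear}. The remaining sections are not needed for the proof: Section~\ref{Polytope} describes the space of linear GENEOs, Section~\ref{Application} treats an example, and Section~\ref{Conclusions} concludes.

\section{Preliminaries}
\label{Preliminaries}

We follow the terminology of \citet{CoFrQu26}. Let $X$ and $Y$ be non-empty finite sets, and let $G\subseteq\Aut(X)$ and $K\subseteq\Aut(Y)$ be groups of permutations. The spaces $\R^X$ and $\R^Y$ of real-valued functions carry the uniform norm, and $(\R^X,G)$ and $(\R^Y,K)$ are called \emph{perception pairs}. A homomorphism $T\colon G\to K$ is fixed throughout. We write $\mathds{1}_x$ for the indicator function of a point $x\in X$.

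\begin{definition}
Let $F\colon\R^X\to\R^Y$ be a map. The pair $(F,T)$ is a \textbf{Group Equivariant Operator} (GEO) if
\[
F(\p\circ g)=F(\p)\circ T(g)\qquad\text{for all }\p\in\R^X,\ g\in G.
\]
It is a \textbf{GENEO} if, in addition, $\|F(\p)-F(\psi)\|_\infty\le\|\p-\psi\|_\infty$ for all $\p,\psi\in\R^X$. It is called \textbf{linear} if $F$ is linear.
\end{definition}

For linear $F$ we set $\|F\|_\op:=\max\{\|F(\p)\|_\infty:\|\p\|_\infty\le1\}$. Thus a linear GEO is a GENEO exactly when $\|F\|_\op\le1$.

\section{From \texorpdfstring{$T$}{T}-permutant measures to linear GEOs}
\label{Building}

The group $G$ acts on the set $X^Y$ of all maps from $Y$ to $X$ by
\[
g\cdot h:=g\circ h\circ T(g^{-1}).
\]
We identify a signed measure on this finite set with a function $\mu\colon X^Y\to\R$. Its total variation is $\|\mu\|_1:=\sum_h|\mu(h)|$, and $\delta_h$ denotes the unit mass at $h$. Each $\mu$ induces a linear map
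\[
F_\mu\colon\R^X\to\R^Y,\qquad F_\mu(\p):=\sum_{h\in X^Y}\mu(h)\,\p\circ h.
\]

\begin{definition}
A signed measure $\mu$ on $X^Y$ is a \textbf{(generalized) $T$-permutant measure} if $\mu(g\cdot h)=\mu(h)$ for all $g\in G$ and $h\in X^Y$.
\end{definition}

The easy implication of the theorem is due to \citet[Theorem~3]{AhFeFr23}. We recall their argument.

\begin{proposition}
\label{prop:easy}
If $\mu$ is a $T$-permutant measure, then $(F_\mu,T)$ is a linear GEO and $\|F_\mu\|_\op\le\|\mu\|_1$.
\end{proposition}

\begin{proof}
Since $g\circ h=(g\cdot h)\circ T(g)$ and $h\mapsto g\cdot h$ permutes $X^Y$, we have
\[
F_\mu(\p\circ g)=\sum_{h\in X^Y}\mu(g\cdot h)\,\p\circ(g\cdot h)\circ T(g)=F_\mu(\p)\circ T(g).
\]
The bound follows from the triangle inequality and $\|\p\circ h\|_\infty\le\|\p\|_\infty$.
\end{proof}

\section{A direct representation of linear GEOs via \texorpdfstring{$T$}{T}-permutant measures}
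\label{Representation}

We now prove the converse, and compute the norm at the same time.

\begin{theorem}
\label{thm:geo}
Let $T(G)$ act transitively on $Y$, and let $F\colon\R^X\to\R^Y$ be a map. Then $(F,T)$ is a linear GEO if and only if $F=F_\mu$ for some $T$-permutant measure $\mu$. In this case $\mu$ can be chosen with $\|\mu\|_1=\|F\|_\op$.
\end{theorem}

\begin{proof}
The ``if'' part is Proposition~\ref{prop:easy}. Let $(F,T)$ be a linear GEO. Fix $y_0\in Y$ and set $\beta(x):=F(\mathds{1}_x)(y_0)$, so that $F(\psi)(y_0)=\sum_x\beta(x)\psi(x)$ for all $\psi\in\R^X$. For each $y\in Y$, use transitivity to choose $g_y\in G$ with $T(g_y)(y_0)=y$. For each $x\in X$, define $h_x\in X^Y$ by $h_x(y):=g_y(x)$. By equivariance,
\begin{equation}
\label{eq:row}
F(\p)(y)=F(\p\circ g_y)(y_0)=\sum_{x\in X}\beta(x)\,\p(g_y(x)),
\quad\text{that is,}\quad
F(\p)=\sum_{x\in X}\beta(x)\,\p\circ h_x.
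\end{equation}
Using equivariance again, and applying \eqref{eq:row} to $\p\circ g$, we obtain for every $g\in G$
\[
F(\p)=F(\p\circ g)\circ T(g^{-1})=\sum_{x\in X}\beta(x)\,\p\circ(g\cdot h_x).
\]
The average of these identities over $G$ says that $F=F_\mu$, where
\begin{equation}
\label{eq:mu}
\mu:=\frac1{|G|}\sum_{g\in G}\sum_{x\in X}\beta(x)\,\delta_{g\cdot h_x}.
\end{equation}
This measure is $T$-permutant, because acting by $g'\in G$ only reindexes the sum by $g\mapsto g'g$. Finally, Proposition~\ref{prop:easy}, the triangle inequality in \eqref{eq:mu}, and $\|\sgn\beta\|_\infty\le1$ give
\begin{equation}
\label{eq:norm}
\|F\|_\op\le\|\mu\|_1\le\sum_{x\in X}|\beta(x)|=F(\sgn\beta)(y_0)\le\|F\|_\op,
\end{equation}
so equality holds throughout.
\end{proof}

\begin{rem}
The measure \eqref{eq:mu} is supported on the orbits of the maps $h_x$, and these maps do not depend on $F$. By Proposition~\ref{prop:easy}, no $T$-permutant measure representing $F$ has smaller total variation.
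\end{rem}

\section{The representation theorem for linear GENEOs}
\label{Linear}

The main result follows at once.

\begin{theorem}[{\citealp[Theorem~5.2]{CoFrQu26}}]
\label{thm:geneo}
Let $X,Y$ be non-empty finite sets, let $G\subseteq\Aut(X)$ and $K\subseteq\Aut(Y)$ be groups, and let $T\colon G\to K$ be a homomorphism such that $T(G)$ acts transitively on $Y$. For a map $F\colon\R^X\to\R^Y$, the pair $(F,T)$ is a linear GENEO if and only if there is a generalized $T$-permutant measure $\mu$ with
\[
F(\p)=\sum_{h\in X^Y}\mu(h)\,\p\circ h\quad\text{for all }\p\in\R^X,
\qquad\text{and}\qquad
\sum_{h\in X^Y}|\mu(h)|\le1.
\]
\end{theorem}

\begin{proof}
If $(F,T)$ is a linear GENEO, Theorem~\ref{thm:geo} gives such a measure, with $\|\mu\|_1=\|F\|_\op\le1$. The converse is Proposition~\ref{prop:easy}.
\end{proof}

\begin{rem}
Transitivity cannot be omitted, since every $F_\mu$ sends constant functions to constant functions. For $X=Y=\{1,2\}$ and trivial groups, the map $(a,b)\mapsto(a,0)$ defines a linear GENEO without this property.
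\end{rem}

\section{The polytope of linear GENEOs and its vertices}
\label{Polytope}

We continue to assume that $T(G)$ acts transitively on $Y$, and keep $y_0$, $g_y$ and $h_x$ as above. We call $\beta$ the \emph{row} of $F$. Let $\mathcal F^T_{\mathrm{lin}}$ be the set of maps $F$ such that $(F,T)$ is a linear GENEO. \citet[Theorem~6.3]{CoFrQu26} show that this set is the convex hull of the operators $\pm F_\pi$, where $\pi$ ranges over the uniform probability measures on the orbits in $X^Y$. They also point out that some of these operators may fail to be vertices. Formulas \eqref{eq:row} and \eqref{eq:norm} determine which ones are.

Let $X_1,\dots,X_r$ be the orbits on $X$ of the subgroup $G_0:=\{g\in G:T(g)(y_0)=y_0\}$, and set
\[
A_i(\p)(y):=\frac1{|X_i|}\sum_{x\in X_i}\p(g_y(x)).
\]
Up to normalization, these operators form the classical basis of equivariant maps given by stabilizer-invariant kernels \citep[cf.][]{CoGeWe19}.

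\begin{theorem}
\label{thm:polytope}
The operators $A_1,\dots,A_r$ are linearly independent, and
\[
\mathcal F^T_{\mathrm{lin}}=\Bigl\{\sum_{i=1}^r a_iA_i:\sum_{i=1}^r|a_i|\le1\Bigr\}.
\]
Hence $\mathcal F^T_{\mathrm{lin}}$ is a compact convex polytope with vertices $\pm A_1,\dots,\pm A_r$. Moreover, $A_i=F_{\pi_x}$ for every $x\in X_i$, where $\pi_x$ is the uniform probability measure on the orbit of $h_x$.
\end{theorem}

\begin{proof}
For $g\in G$ and $y\in Y$, the elements $gg_y$ and $g_{T(g)(y)}$ lie in the same left coset of $G_0$, so they map $X_i$ onto the same set. Therefore $A_i$ is equivariant. Since $g_{y_0}\in G_0$, the row of $A_i$ equals $1/|X_i|$ on $X_i$ and vanishes elsewhere. Thus \eqref{eq:norm} gives $\|\sum_ia_iA_i\|_\op=\sum_i|a_i|$, which also proves linear independence.

Now let $(F,T)$ be any linear GEO, with row $\beta$. For $g\in G_0$, equivariance gives
\[
\beta(g(x))=F(\mathds{1}_{g(x)}\circ g)(y_0)=\beta(x).
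\]
So $\beta$ is constant on each $X_i$, and \eqref{eq:row} becomes $F=\sum_ia_iA_i$ with $a_i=\sum_{x\in X_i}\beta(x)$. This proves the description of $\mathcal F^T_{\mathrm{lin}}$.

Finally, let $x\in X_i$ and $g\in G$, and put $y=T(g^{-1})(y_0)$. Then $gg_y\in G_0$, so $(g\cdot h_x)(y_0)=gg_y(x)\in X_i$. The row of $F_{\pi_x}$ therefore vanishes outside $X_i$ and has sum $1$. By the previous paragraph, $F_{\pi_x}=A_i$.
\end{proof}

\section{Application}
\label{Application}

We illustrate the construction on the perception pairs that \citet[Section~7]{CoFrQu26} use for image reconstruction. Let $p$ be a prime, let $X=\Z_p^2$ and $Y=\Z_p$, and let $G$ and $K$ be the translation groups. Write $\langle v,w\rangle:=v_1w_1+v_2w_2\in\Z_p$, and fix $w\in X$ with $\langle w,w\rangle=1$. The homomorphism $T$ sends the translation by $v$ to the translation by $\langle v,w\rangle$.

Take $y_0=0$ and let $g_y$ be the translation by $yw$, so that $h_x(y)=x+yw$. The orbits of $G_0$ are the $p$ parallel lines $L_c:=\{x\in X:\langle x,w\rangle=c\}$, for $c\in\Z_p$. The corresponding vertex $A_c$ sends $\p$ to the function whose value at $y$ is the mean of $\p$ on $L_{c+y}$. In particular, $A_0$ is the operator used in their experiments. By Theorem~\ref{thm:polytope}, the linear GENEOs for this homomorphism are exactly those of the form
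\[
F(\p)(y)=\sum_{c\in\Z_p}a_c\,A_0(\p)(y+c),\qquad\sum_{c\in\Z_p}|a_c|\le1.
\]
Each of them is thus $A_0$ followed by a circular convolution.

\section{Conclusions}
\label{Conclusions}

We have shown that the representation theorem for linear GENEOs between finite perception pairs follows from a choice of coset representatives and one average over the group. The row of the operator at a base point provides both the weights of the measure and its total variation.

\citet{CoFrQu26} propose extending the theorem to infinite domains. For compact groups, the three ingredients of \eqref{eq:mu} have natural counterparts: a Riesz measure for the row, a measurable section for the elements $g_y$, and Haar measure for the average. We have not carried out this extension here.

\end{document}
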